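\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\let\Im\undefined
\DeclareMathOperator{\Im}{Im}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\teta}{\widetilde{\eta}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[A projection proof of subordination]
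{A Projection Proof of Subordination for $X+f(X)Yf^*(X)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X,Y$ be bounded self-adjoint free random variables in a tracial
$W^*$-probability space and let $f$ be a bounded Borel function with
$f(X)\ne0$. Lehner and Szpojankowski showed that conditioning the resolvent of
$X+f(X)Yf^*(X)$ on $X$ replaces $Y$ by a scalar $\delta(z)$, and they
characterized $\delta$ by functional equations. We give a short proof of their
entire theorem from the definition of freeness. The function $\delta$ is written
down on the whole upper half-plane as a quotient of two traces. The
subordination formula and the functional equations then follow from one
identity, obtained by applying an orthogonal projection to the equation that
defines the resolvent.
\end{abstract}

\maketitle

\section{Introduction}

The Cauchy transform of a sum of free self-adjoint random variables $X$ and $Y$
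is subordinate to the Cauchy transform of each summand. This was found by
Voiculescu \cite{V93}, and Biane \cite{Biane} showed that it comes from an
identity between operators,
\begin{equation}\label{eq:biane}
  \E\bigl[(z-X-Y)^{-1}\mid X\bigr]=(\omega_1(z)-X)^{-1},
\end{equation}
where $\omega_1$ is an analytic self-map of the upper half-plane $\IC^+$.
Lehner and Szpojankowski extended \eqref{eq:biane} as follows.

\begin{theorem}[{\cite[Theorem 1.3]{LS}}]\label{thm:intro}
Let $X,Y$ be bounded self-adjoint free random variables in a tracial
$W^*$-probability space, and let $f$ be a bounded Borel function with
$f(X)\neq0$. There is exactly one function $\delta$ on $\IC^+$ such that
\[
  \E\bigl[(z-X-f(X)Yf^*(X))^{-1}\mid X\bigr]
  =\bigl(z-X-\delta(z)f(X)f^*(X)\bigr)^{-1}.
\]
\end{theorem}

Here $f^*(X)=f(X)^*$. The full form of their result \cite[Theorem 4.1]{LS} also
gives the analytic properties of $\delta$ and two functional equations, each of
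which determines $\delta$ among functions with these properties. We prove this
full form as Theorem~\ref{thm:main}. With $F=f(X)$ and $R=(z-X-FYF^*)^{-1}$,
the argument has three steps.
\begin{enumerate}[(1)]
\item For every $z\in\IC^+$ put $g=\varphi(F^*RF)$ and
  $\delta=\varphi(YF^*RF)/g$, where $\varphi$ is the trace.
\item Let $P$ project onto the alternating centred words whose last letter is a
  function of $Y$. Applying $P$ to $(z-X-FYF^*)RF=F$ gives
  \[
    P(RF)=g\,RF\,(Y-\delta).
  \]
\item Conditioning this identity on $X$ gives Theorem~\ref{thm:intro}.
  Multiplying it by $F^*$ and conditioning on $Y$ gives the fixed point equation
  for $\delta$.
\end{enumerate}
It plays no role that $F$ commutes with $X$, so we do not assume it.

The proof in \cite{LS} expands conditional expectations of monomials in Boolean
cumulants and sums the resulting series for large $z$. It then continues
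$\delta$ to $\IC^+$ by means of Kaplansky's density theorem and numerical
ranges. The fixed point equation is deduced from the multiplicativity of the
$\Sigma$-transform, and uniqueness from an injectivity estimate of Haagerup
\cite{Haagerup}. The later calculus of the same authors \cite{LS2} covers all
polynomials and replaces most of the combinatorics by recursions. It still rests
on Boolean cumulants and yields power series identities.

There are also routes without cumulants. For invertible $F$ and large $z$, the
formula in Theorem~\ref{thm:intro} follows from \cite[Proposition 3.5]{V02},
which is derived by analytic continuation from Voiculescu's coalgebra theorem
\cite{V00}. Belinschi and Bercovici \cite{BB} obtain \eqref{eq:biane} by a short
matrix argument from the additivity of the operator-valued $R$-transform.
Haagerup's elementary method \cite{Haagerup} factorizes resolvents, but needs
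small parameters which solve the relevant equations beforehand. The proof below
assumes no theorem of free probability. It has no local stage and no
continuation stage, and $\delta$ is not constructed by solving an equation. Large
$z$ and the identity theorem are needed only for the statements about the limit
at infinity and uniqueness.

The ingredients have a history. For $F=1$, the quotient in (1) is that of Pastur
and Vasilchuk \cite[(2.18), (3.23)--(3.25)]{PV}, who derive a random matrix
analogue of $\E[R\,(Y-\delta)\mid X]=0$ from the invariance of Haar measure.
According to \cite{LS}, Vasilchuk also found a random matrix derivation of the
distribution of $X+f(X)Yf^*(X)$. The range of $P$ comes from the construction of
free products \cite{VDN}, and Lenczewski \cite{Len} used this space to realize
subordination functions by operators. That such projections commute with the
generators up to finite rank is familiar from Fredholm modules on trees
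\cite{JV,Connes}, and the same projections define the free Hilbert transforms of
Mei and Ricard \cite{MR}. Finally, the idea of proving subordination by applying
a derivation to a resolvent is Voiculescu's \cite{V00}, and the commutator with
$P$ is a Hilbert space form of his liberation derivation \cite{V99}. Our
contribution is to combine these ideas in identity (2) and to deduce the whole
theorem from it.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:proj} proves identity
(2), and Section~\ref{sec:sub} proves the theorem. Section~\ref{sec:cons}, which
is not needed for the proof, recovers the distribution of $X+f(X)Yf^*(X)$ and
the expansion of $\delta$ in Boolean cumulants.

\section{Preliminaries}\label{sec:prelim}

\subsection{Freeness and conditional expectations}
Throughout, $\cA$ is a von Neumann algebra with a faithful normal tracial state
$\varphi$, and subalgebras contain its unit. An element $a$ is \emph{centred} if
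$\varphi(a)=0$, and we write $a^\circ=a-\varphi(a)1$. Two subalgebras are
\emph{free} if every nonempty product of centred elements, taken alternately
from the two, is centred.

We view $\cA$ as a subspace of the Hilbert space $L^2=L^2(\cA,\varphi)$, where
$\langle a,b\rangle=\varphi(b^*a)$ and the norm is denoted by $\norm{\cdot}_2$.
The algebra $\cA$ acts on $L^2$ by left multiplication, and we put
$\varphi(\xi)=\langle\xi,1\rangle$ for $\xi\in L^2$. The conditional expectation
$\E_\cB=\E[\,\cdot\mid\cB]$ onto a von Neumann subalgebra $\cB$ is the
restriction to $\cA$ of the orthogonal projection onto the closure of $\cB$. It
is a $\cB$-bimodule map and preserves $\varphi$.

Since $\cA$ is finite, a one-sided inverse in $\cA$ is an inverse. With
$\Im a=(a-a^*)/2i$, every invertible $a$ satisfies
\begin{equation}\label{eq:im}
  \Im(a^{-1})=-(a^{-1})^*(\Im a)\,a^{-1}.
\end{equation}

\subsection{Generating functions}
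For $a\in\cA$ and $s\in\IC$ with $1-sa$ invertible, put
\[
  \psi_a(s)=\varphi\bigl((1-sa)^{-1}\bigr)-1,
  \qquad
  \teta_a(s)=\frac{\varphi\bigl(a(1-sa)^{-1}\bigr)}{\varphi\bigl((1-sa)^{-1}\bigr)},
\]
the latter provided that the denominator is nonzero. We have
$s\teta_a(s)=\psi_a(s)/(1+\psi_a(s))$, so these are the moment generating
function and the shifted Boolean cumulant generating function used in \cite{LS}.
Both are analytic near $s=0$.

\section{A projection and its action on resolvents}\label{sec:proj}

\subsection{The projection}
The first lemma puts freeness into the form in which we use it.

\begin{lemma}\label{lem:P}
Let $\cB,\cC\subseteq\cA$ be free von Neumann subalgebras. There is an
orthogonal projection $P$ on $L^2$ such that $P1=0$ and, for all $b\in\cB$,
$c\in\cC$ and $\xi\in L^2$,
\begin{align}
  P(b\xi)&=bP\xi,\label{eq:Pb}\\
  P(c\xi)&=cP\xi+\varphi(\xi)c-\varphi(c\xi)1.\label{eq:Pc}
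\end{align}
In particular $P$ vanishes on $\cB$, so its range is orthogonal to $\cB$.
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the closed span $\cL$ of the words
$w=a_n\cdots a_1$, $n\ge1$, with centred letters $a_1\in\cC$, $a_2\in\cB$,
$a_3\in\cC$, and so on. By freeness $\cL\perp1$. Multiply such a word by an
element $a$ of $\cB$ or $\cC$. If $a$ and $a_n$ come from different algebras,
then $aw=a^\circ w+\varphi(a)w\in\cL$. If they come from the same algebra, then
\[
  aw=(aa_n)^\circ a_{n-1}\cdots a_1+\varphi(aa_n)\,a_{n-1}\cdots a_1 .
\]
For $n\ge2$ this lies in $\cL$. For $n=1$ we have $a\in\cC$, and the last term
is a scalar. Hence $\cL$ is invariant under $\cB$, and $\cL\oplus\IC1$, which
contains $\cC$, is invariant under $\cC$. Both algebras are closed under
adjoints. Therefore $P$ commutes with $\cB$, and the projection
$\xi\mapsto P\xi+\varphi(\xi)1$ onto $\cL\oplus\IC1$ commutes with $\cC$. These
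two statements are \eqref{eq:Pb} and \eqref{eq:Pc}.
\end{proof}

\subsection{The projected resolvent}\label{ssec:setting}
From now on $\cB\subseteq\cA$ is a von Neumann subalgebra, $X=X^*\in\cB$ and
$0\ne F\in\cB$. The element $Y=Y^*\in\cA$ generates a von Neumann algebra $\cC$
which is free from $\cB$. For $z\in\IC^+$ define
\begin{equation}\label{eq:def}
  R=(z-X-FYF^*)^{-1},\qquad V=F^*RF,\qquad g=\varphi(V),\qquad
  \delta=\frac{\varphi(YV)}{g}.
\end{equation}
The quotient exists because $\Im g=-(\Im z)\norm{RF}_2^2<0$ by \eqref{eq:im}.
We usually omit the argument $z$.

\begin{lemma}\label{lem:key}
For every $z\in\IC^+$,
\begin{equation}\label{eq:key}
  P(RF)=g\,RF\,(Y-\delta).
\end{equation}
\end{lemma}

\begin{proof}
Apply $P$ to $(z-X)RF-FYV=F$. By Lemma~\ref{lem:P},
\[
  (z-X)P(RF)-F\,\bigl(YPV+gY-g\delta\bigr)=0 .
\]
Since $PV=F^*P(RF)$, this says that $(z-X-FYF^*)P(RF)=gF\,(Y-\delta)$. Now
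multiply by $R$ on the left.
\end{proof}

\section{Subordination for $X+FYF^*$}\label{sec:sub}

For $F=f(X)$ the following statement is \cite[Theorem 4.1]{LS}, together with a
formula for $\delta$. In that case $T=f(X)(z-X)^{-1}f(X)^*$, as the factors
commute.

\begin{theorem}\label{thm:main}
Let $\cB$ be a von Neumann subalgebra of a tracial $W^*$-probability space
$(\cA,\varphi)$. Let $X=X^*\in\cB$ and $0\neq F\in\cB$, and let $Y=Y^*\in\cA$ be
free from $\cB$. Put $T=T(z)=F^*(z-X)^{-1}F$. The function $\delta$ in
\eqref{eq:def} has the following properties.
\begin{enumerate}[\upshape(i)]
\item For all $z\in\IC^+$,
  \[
    \E_\cB\bigl[(z-X-FYF^*)^{-1}\bigr]=\bigl(z-X-\delta(z)FF^*\bigr)^{-1}.
  \]
\item It is analytic on $\IC^+$, $\Im\delta\le0$, and $\delta(z)/z\to0$ as
  $z\to\infty$ nontangentially.
\item For all $z\in\IC^+$ we have $\psi_{TY}(1)=\psi_{T}(\delta(z))$.
\item For all $z\in\IC^+$ we have
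  $\teta_Y\bigl(\teta_{T}(\delta(z))\bigr)=\delta(z)$.
\item It is the only function satisfying \textup{(ii)} and \textup{(iii)}, and
  the only function satisfying \textup{(ii)} and \textup{(iv)}.
\end{enumerate}
All inverses and transforms in \textup{(i)}, \textup{(iii)} and \textup{(iv)}
exist for every $z\in\IC^+$.
\end{theorem}

Since $FF^*\neq0$, property (i) also determines $\delta$, so
Theorem~\ref{thm:intro} is included. The proof consists of four propositions,
all under the hypotheses of Theorem~\ref{thm:main}. We begin by conditioning
\eqref{eq:key} on each of the two algebras.

\begin{proposition}\label{prop:cond}
Property \textup{(i)} holds. Moreover, with $\omega=\delta+1/g$,
\begin{equation}\label{eq:EC}
  \E_\cC[V]=(\omega-Y)^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
The range of $P$ is orthogonal to $\cB$, so \eqref{eq:key} gives
$\E_\cB[RF\,(Y-\delta)]=0$. Applying $\E_\cB$ to
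\[
  R\,(z-X-\delta FF^*)=1+RF\,(Y-\delta)F^*
\]
we get $\E_\cB[R]\,(z-X-\delta FF^*)=1$, which is (i).

Next, \eqref{eq:key} gives $PV=gV\,(Y-\delta)$. Take $\xi=V$ in \eqref{eq:Pc}
and apply $\varphi$. As $\varphi\circ P=0$,
\begin{equation}\label{eq:pair}
  0=g\,\varphi\bigl(cV\,(Y-\delta)\bigr)+g\,\varphi(c)-\varphi(cV),
  \qquad c\in\cC.
\end{equation}
After division by $g$ this reads $\varphi(cV\,(\omega-Y))=\varphi(c)$. Thus
$\E_\cC[V]\,(\omega-Y)=1$.
\end{proof}

\begin{proposition}
Property \textup{(ii)} holds. In fact $\delta(z)\to\varphi(Y)$ as
$\abs{z}\to\infty$.
\end{proposition}

\begin{proof}
Analyticity is clear from \eqref{eq:def}. As $\abs{z}\to\infty$ we have
$zV\to F^*F$ in norm, so
$\delta\to\varphi(YF^*F)/\varphi(F^*F)=\varphi(Y)$. Let $S=\E_\cB[R]$ and take
imaginary parts in $\varphi(R)=\varphi(S)$. By (i) and \eqref{eq:im},
\[
  (\Im z)\norm{R}_2^2=(\Im z)\norm{S}_2^2-(\Im\delta)\norm{F^*S}_2^2 .
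\]
Here $\norm{S}_2\le\norm{R}_2$, and $F^*S\ne0$ because $S$ is invertible. Hence
$\Im\delta\le0$.
\end{proof}

\begin{proposition}
Properties \textup{(iii)} and \textup{(iv)} hold.
\end{proposition}

\begin{proof}
For $Z=Y$ and for $Z=\delta1$ put $V_Z=F^*(z-X-FZF^*)^{-1}F$. Then $V_Y=V$, and
$V_\delta=\E_\cB[V]$ by (i), so both have trace $g$. The resolvent identity gives
\begin{equation}\label{eq:res}
  V_Z-T=TZV_Z=V_ZZT .
\end{equation}
It follows that $1-TZ$ has inverse $1+V_ZZ$ and that $(1-TZ)^{-1}T=V_Z$. Taking
traces, we find
\[
  \psi_{TY}(1)=\varphi(VY)=g\delta=\varphi(V_\delta\delta)=\psi_T(\delta),
\]
which is (iii).

By \eqref{eq:EC} we have $\varphi((\omega-Y)^{-1})=g\notin\IR$, so $\omega\ne0$.
Thus $1+g\delta=g\omega\ne0$ and $(1-Y/\omega)^{-1}=\omega\,\E_\cC[V]$.
Consequently
\[
  \teta_T(\delta)=\frac{g}{1+g\delta}=\frac1\omega,
  \qquad
  \teta_Y\Bigl(\frac1\omega\Bigr)=\frac{\varphi(YV)}{\varphi(V)}=\delta,
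\]
which is (iv).
\end{proof}

\begin{proposition}
Property \textup{(v)} holds.
\end{proposition}

\begin{proof}
Let $\delta_1$ satisfy (ii) and one of (iii), (iv). By the identity theorem it
suffices to show that $\delta_1=\delta$ at $z=iy$ for all large $y$. Let
$y\to\infty$. Since $zT\to F^*F$, the operators $T$, $\delta T$ and $\delta_1T$
tend to $0$ in norm. So $A=(1-\delta T)^{-1}$ and $A_1=(1-\delta_1T)^{-1}$ tend
to $1$, and
\[
  A-A_1=(\delta-\delta_1)\,TAA_1 .
\]
If $\delta_1$ satisfies (iii), then
\[
  0=z\,\varphi(A-A_1)=(\delta-\delta_1)\bigl(\varphi(F^*F)+o(1)\bigr),
\]
and the claim follows from $\varphi(F^*F)>0$.

Suppose that $\delta_1$ satisfies (iv). The numbers $u=\varphi(TA)/\varphi(A)$
and $u_1=\varphi(TA_1)/\varphi(A_1)$ tend to $0$, and
\[
  u-u_1=\frac{\varphi\bigl((T-u_1)(A-A_1)\bigr)}{\varphi(A)}
  =o(1)\,(\delta-\delta_1).
\]
As $\teta_Y$ is Lipschitz near $0$, we obtain
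$\abs{\delta-\delta_1}=\abs{\teta_Y(u)-\teta_Y(u_1)}\le
o(1)\,\abs{\delta-\delta_1}$, and the claim follows again.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
In \cite[Section 4]{LS} the function $f$ is assumed not to vanish identically on
the spectrum of $X$. For a Borel function this has to be read as $f(X)\ne0$.
Indeed, if $F=0$, then every function satisfies (i) and (iii), so these
determine nothing. The other assertions are trivial in that case, since (iv)
reduces to $\delta=\varphi(Y)$.
\end{remark}

\section{The distribution of $X+f(X)Yf^*(X)$ and Boolean cumulants}
\label{sec:cons}

We keep the hypotheses and notation of Section~\ref{sec:sub}.

\subsection{Cauchy transforms}
Let $F=f(X)$ and let $\mu$ be the distribution of $X$. Taking the trace in (i)
gives the formula of \cite[Corollary 1.4]{LS},
\[
  \varphi\bigl((z-X-f(X)Yf^*(X))^{-1}\bigr)
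  =\int_\IR\frac{d\mu(x)}{z-x-\delta(z)\abs{f(x)}^2},\qquad z\in\IC^+ .
\]

\begin{example}
For $F=1$ we have $V=R$, and $g$ is the Cauchy transform of $X+Y$. With
$\omega_1=z-\delta$ and $\omega_2=\omega$, Proposition~\ref{prop:cond} becomes
\[
  \E_\cB[R]=(\omega_1-X)^{-1},\qquad \E_\cC[R]=(\omega_2-Y)^{-1},\qquad
  \omega_1+\omega_2=z+1/g .
\]
These are Biane's formula \eqref{eq:biane} for both summands and the usual
relation between the two subordination functions.
\end{example}

\subsection{The expansion in Boolean cumulants}
The Boolean cumulants $\beta_n$ are the multilinear functionals determined by
\[
  \varphi(a_1\cdots a_n)=\sum_\pi\prod_{I\in\pi}\beta_{\abs{I}}(a_i:i\in I),
\]
where $\pi$ runs over the partitions of $\{1,\dots,n\}$ into intervals. Let $Q$
be the projection of $L^2$ onto the orthogonal complement of $1$. Inserting
$Q+(1-Q)$ between consecutive factors of $\langle a_1\cdots a_n1,1\rangle$ and
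expanding shows the standard formula
\begin{equation}\label{eq:beta}
  \beta_n(a_1,\dots,a_n)=\langle a_1Qa_2Q\cdots Qa_n1,1\rangle .
\end{equation}
The series by which $\delta$ is constructed in \cite{LS} can now be read off.

\begin{corollary}
If $z\in\IC^+$ and $\norm{T(z)}\,\norm{Y}<1$, then
\[
  \delta(z)=\sum_{n=0}^\infty\beta_{2n+1}(Y,T,Y,\dots,T,Y).
\]
\end{corollary}

\begin{proof}
Put $w=1+V\,(Y-\delta)$. Then $\varphi(w)=1$ by the definition of $\delta$, and
$\varphi(Yw)=\delta$ by \eqref{eq:pair} with $c=Y$. By \eqref{eq:res} we have
$V=T+TYV$, and therefore
\[
  w-1=T\,(Yw-\delta)=TQYw .
\]
The left side is fixed by $Q$, so $w=1+QTQYw$. Since $\norm{QTQY}<1$, it follows
that $w=\sum_{n\ge0}(QTQY)^n1$ in $L^2$. Substitute this into
$\delta=\langle Yw,1\rangle$ and use \eqref{eq:beta}.
\end{proof}

\end{document}
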